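# A Brake, Not a Rudder: Exact Sharpness and Implicit Bias of Federated Averaging with a Trajectory Loss on Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated learning rests on the observation that heterogeneous clients produce a sharp global model. `FedGMT` counters this by distilling from the global model trajectory and adding ADMM dual variables. We determine what each ingredient does under full participation and local gradient flow.

Our main theorem concerns federated averaging with the trajectory loss, without dual variables, on diagonal linear networks with square loss. The pooled design has full column rank and the clients share no minimizer; the data are otherwise arbitrary. For every local training time and almost every initialization, the global sharpness is asymptotic to an explicit multiple of $\sqrt t/(1+\gamma)$, where $\gamma$ is the weight of the trajectory loss. The predictor converges in Cesàro mean to the average of client minimizers whose *disagreement* has the smallest group-$\ell_1$ norm. When these minimizers are unique, the trajectory loss divides the sharpness by $1+\gamma$ asymptotically and leaves the limit unchanged.

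Two further theorems treat general smooth networks. Small isotropic label heterogeneity on shared inputs causes gradient *ascent* on the global Hessian spectrum for every $\gamma$. With dual variables and short rounds, `FedGMT` converges near the limit of centralized gradient flow, if that limit is a local minimizer with the Polyak–Łojasiewicz property.

## 1. Introduction

In federated learning (FL), clients train copies of a model on their own data and a server averages the results (McMahan et al., 2017). Heterogeneous data pull the copies apart, an effect known as client drift (Karimireddy et al., 2020). Experiments associate this drift with sharp global models (Caldarola et al., 2022; Qu et al., 2022). This has motivated many federated versions of sharpness-aware minimization (SAM; Foret et al., 2021).

`FedGMT` (Li et al., 2025) avoids SAM's second backward pass. Following Du et al. (2022), it penalizes the divergence between the outputs of the local model and those of an exponential moving average (EMA) of past global models. Its authors view this trajectory loss as a direct measure of global sharpness, and they add dual variables to keep clients consistent.

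Two questions remain. ① Does heterogeneity itself create sharpness, how fast, and where does it take the model? ② Does the trajectory loss reverse this? Convergence bounds for the gradient norm answer neither, since they assume a curvature bound from the start.

We answer both questions on diagonal linear networks, a standard nonconvex model of implicit bias. All results assume full participation and local gradient flow. Our contributions are:

- **An exact sharpening law.** Suppose the pooled design has full column rank and the clients share no minimizer. Without dual variables, the global sharpness diverges like $\sqrt t/(1+\gamma)$, and we identify the constant. Neither the heterogeneity nor the local training time has to be small or large (Theorem 3.3).
- **The implicit bias of client drift.** In the same setting, averaging solves a group-sparse program for the differences between clients, in Cesàro mean. As a result, `FedAvg` can recover two sparsely differing client models that neither client's data determine (Corollary 4.1).
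- **The role of each ingredient in general networks.** Under small isotropic label heterogeneity on shared inputs, averaging ascends a spectral sharpness for every $\gamma$ (Theorem 3.5). For short rounds and under a local Polyak–Łojasiewicz (PL) condition, the dual variables stop the drift (Theorem 3.6).

## 2. A Closer Look at the Trajectory Loss

We first define the methods and then describe the mechanism. Related work is discussed in Appendix B.

### 2.1. Preliminaries

**Federated averaging with a trajectory loss.** There are $M\ge2$ clients. The symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{sd}$ denote the mean, variance and standard deviation over a uniformly chosen client. The global loss is $\mathcal L=\mathbb E\,\mathcal L_m$, and the *global sharpness* is $\lambda_{\max}(\nabla^2\mathcal L)$. If $f_m(w)$ lists the outputs on client $m$'s inputs, we set

$$\mathcal L_m(w)=\tfrac12\|f_m(w)-y_m\|^2,\qquad \mathscr L_m(w,e)=\mathcal L_m(w)+\tfrac\gamma2\|f_m(w)-f_m(e)\|^2. \tag{1}$$

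The last term is the KL trajectory loss for Gaussian outputs.

Fix $\tau\in(0,\infty)$, $\gamma\ge0$, $\alpha\in[0,1)$ and $e^0=w^0$. In round $t$, client $m$ follows $\dot w=-\nabla_w\mathscr L_m(w,e^t)$ from $w^t$ for time $\tau$ and returns $w_m^t$. The server computes

$$w^{t+1}=\mathbb E\,w_m^t,\qquad e^{t+1}=\alpha e^t+(1-\alpha)w^{t+1}. \tag{2}$$

For $\gamma=0$ this is `FedAvg`. For $\gamma>0$ it is the trajectory-only variant in the ablation of Li et al. (2025).

**FedGMT.** The full method has dual variables with $u_m^0=0$. Its local flow is $\dot w=-\nabla_w\mathscr L_m(w,e^t)+u_m^t$. It keeps the EMA update and uses

$$u_m^{t+1}=u_m^t-(w_m^t-w^t)/\beta,\qquad w^{t+1}=\mathbb E\,w_m^t-\beta\,\mathbb E\,u_m^{t+1}. \tag{3}$$

**Diagonal linear networks.** Here $w=(a,b)\in\mathbb R^d\times\mathbb R^d$, the predictor is $x(w)=a\odot b$, and $f_m(w)=A_mx(w)$. We write

$$H=\mathbb E\,A_m^\top A_m,\qquad \Gamma_m=\arg\min_x\|A_mx-y_m\|.$$

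Each $\Gamma_m$ is an affine space, which is large if the client has few samples.

### 2.2. Rethinking Client Drift

*Table 1.* Analyses of the model produced by local training and averaging.

| Work | Setting | Conclusion |
|---|---|---|
| Charles & Konečný (2021) | Quadratic losses | Limit depends on the amount of local training |
| Gu et al. (2023) | Identical clients, gradient noise | Drift toward flatter minima |
| Saunshi et al. (2020) | Linear network, two opposite tasks | One singular value grows |
| Lim et al. (2025) | Expansion for short local training | Leading correction increases gradient dissimilarity |
| Theorem 3.3 | Diagonal network, general data, any $\tau,\gamma,\alpha$ | Exact sharpness asymptotics and Cesàro limit |

**Motivation:** The following argument is only a guide to the result. Local gradient flow conserves $c_j=a_j^2-b_j^2$, whatever the labels or the teacher. All clients therefore finish on the same branch of a hyperbola, and their average lies on its convex side. Thus averaging increases $c_j$ when $c_j>0$.

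If the clients' $j$-th coefficients have standard deviation $s_j$ and $c_j$ is large, the increase is about $s_j^2/c_j$. This suggests $c_j\approx s_j\sqrt{2t}$. A larger $c_j$ also makes coordinate $j$ easier to move in the next round, so the disagreement concentrates on few coordinates. A shared teacher shrinks all disagreements by the same factor $1+\gamma$, which should change only the speed of this process.

## 3. Main Results

### 3.1. Exact Sharpness and Implicit Bias

For a tuple $X=(x_1,\dots,x_M)$ of predictors, let $\operatorname{sd}_j(X)$ be the standard deviation of their $j$-th coordinates. Consider the convex program

$$\Omega=\min\Big\{\sum_{j=1}^d\operatorname{sd}_j(X):\ x_m\in\Gamma_m\text{ for all }m\Big\}. \tag{4}$$

**Assumption 3.1.** (Data). $H\succ0$ and $\bigcap_m\Gamma_m=\emptyset$.

**Assumption 3.2.** (Initialization). $|a_j^0|\ne|b_j^0|$ for every $j$.

Assumption 3.2 excludes a null set. Since $\bigcap_m\ker A_m=\{0\}$, the objective in (4) is a norm on $\prod_m\ker A_m$. Its feasible sublevel sets are therefore compact, the minimum is attained, and $\Omega>0$.

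**Theorem 3.3.** *Run method (2) on a diagonal linear network under Assumptions 3.1 and 3.2. There is a solution $X^*=(x_m^*)$ of (4), with mean $x^*$ and $\sigma_j^*=\operatorname{sd}_j(X^*)$, such that*

$$\frac{(a_j^t)^2+(b_j^t)^2}{\sqrt{2t}}\longrightarrow\frac{\sigma_j^*}{1+\gamma}\qquad\text{for every }j, \tag{5}$$

$$\frac{\lambda_{\max}(\nabla^2\mathcal L(w^t))}{\sqrt{2t}}\longrightarrow\frac{\lambda_{\max}\big(H^{1/2}\operatorname{diag}(\sigma^*)H^{1/2}\big)}{1+\gamma}>0, \tag{6}$$

$$\frac1T\sum_{t<T}\Big(\|x(w^t)-x^*\|+\max_m\big\|(1+\gamma)x(w_m^t)-\gamma x(e^t)-x_m^*\big\|\Big)\longrightarrow0. \tag{7}$$

The proof is in Appendix C.

**Remark 3.4.** Program (4) involves only the data. When its solution is unique, the limiting predictor is independent of $\tau,\gamma,\alpha$ and the initialization, and $\alpha$ has no effect on (6). Centralized gradient flow instead converges to a minimizer of $\mathcal L$ with bounded sharpness. Arbitrarily short local training thus changes the long-run behavior.

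### 3.2. Sharpening in General Networks

Let all clients share a smooth map $f:\mathbb R^{d'}\to\mathbb R^n$. Let their labels be $y_m=y+\epsilon\zeta_m$, where $\mathbb E\zeta_m=0$ and $\mathbb E\zeta_m\zeta_m^\top=I$. Denote by $\mathcal M$ the manifold on which $f=y$ and the Jacobian has rank $n$. Define

$$\Psi(\lambda)=\int_0^\lambda\left(\frac{1-e^{-(1+\gamma)\tau l}}{(1+\gamma)l}\right)^2dl .$$

**Theorem 3.5.** *Let $z:[0,s_1]\to\mathcal M$ solve*

$$\dot z=\tfrac14\operatorname{grad}_{\mathcal M}\operatorname{tr}\Psi\big(\nabla^2\mathcal L(z)\big).$$

*Method (2), started at $w^0=z(0)$, satisfies $\max_{t\le s_1/\epsilon^2}\|w^t-z(\epsilon^2t)\|=O(\epsilon)$ as $\epsilon\to0$.*

Since $\Psi$ is strictly increasing, this is gradient ascent on a measure of global sharpness. Increasing $\gamma$ lowers $\Psi'$ but never changes its sign.

### 3.3. Stopping the Drift with ADMM

The next result allows arbitrary heterogeneity. It holds for any smooth $\mathcal L_m$ and $\mathscr L_m$ such that $\nabla_w\mathscr L_m(w,e)=\nabla\mathcal L_m(w)$ when $e=w$. This includes softmax KL trajectory losses.

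**Theorem 3.6.** *Suppose gradient flow on $\mathcal L$ from $w^0$ converges to a local minimizer $w^\infty$, near which $\|\nabla\mathcal L\|^2\ge\mu_0(\mathcal L-\mathcal L(w^\infty))$ for some $\mu_0>0$. Fix $\gamma$, $\alpha$ and $\theta=\tau/\beta\in(0,1]$. For all small $\beta$, method (3) converges to a point $w_\beta$ with $\mathcal L(w_\beta)=\mathcal L(w^\infty)$. Moreover, $w_\beta\to w^\infty$ as $\beta\to0$.*

The hypothesis holds in the setting of Theorem 3.3. There,

$$\|\nabla\mathcal L\|^2\ge2\lambda_{\min}(H)\min_j|a_j^2-b_j^2|\,(\mathcal L-\min\mathcal L),$$

and gradient flow conserves each $a_j^2-b_j^2$. The flow therefore has finite length and converges to a global minimizer near which the PL inequality holds.

In that setting, the dual variables turn divergent sharpness into bounded sharpness. As $\beta\to0$, the final sharpness is that of centralized gradient flow, for every $\gamma$. Theorems 3.5 and 3.6 are proved in Appendix D.

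## 4. Further Analysis

**Sparse client differences.** The bias in Theorem 3.3 can be useful.

**Corollary 4.1.** *Let $M=2$, and let $A_1,A_2\in\mathbb R^{n\times d}$ be independent standard Gaussian matrices with $n<d$. Let $y_m=A_mx_m^\circ$ for fixed vectors whose difference $x_1^\circ-x_2^\circ$ is nonzero and $k$-sparse. There are absolute constants $C_0,c_0>0$ such that, if*

$$2n\ge d+C_0k\log(ed/k),$$

*then with probability at least $1-2e^{-c_0(2n-d)}$ Assumption 3.1 holds and (4) has the unique solution $(x_1^\circ,x_2^\circ)$.*

*Proof.* Almost surely the sum $\ker A_1+\ker A_2$ is direct, so $H\succ0$. By rotation invariance, this sum is distributed as the kernel of a Gaussian matrix with $2n-d$ rows.

The map $X\mapsto x_1-x_2$ is a bijection from the feasible set onto $x_1^\circ-x_2^\circ+\ker A_1+\ker A_2$, and the objective equals $\frac12\|x_1-x_2\|_1$. Now use the Gaussian basis pursuit theorem: with $r\ge C_0k\log(ed/k)$ rows, a $k$-sparse vector is the unique $\ell_1$ minimizer in its coset with probability at least $1-2e^{-c_0r}$ (Foucart & Rauhut, 2013, Ch. 9). The optimal value is positive, so $\Gamma_1\cap\Gamma_2=\emptyset$. ∎

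On this event, the local predictors of `FedAvg` recover both true models in Cesàro mean. Its global predictor tends in the same sense to their midpoint, which minimizes the population loss, although its sharpness diverges.

`FedGMT` with short rounds instead converges to pooled least squares. This differs from the midpoint almost surely, because $(A_1^\top A_1-A_2^\top A_2)(x_1^\circ-x_2^\circ)\ne0$. Removing the sharpening can therefore worsen the limiting test error.

**Limitations.** We do not treat partial participation or minibatch noise, and (7) is not a last-iterate statement. Small local steps approximate our flow over any fixed number of rounds, but we do not claim (6) at a fixed step size.

At the strongest heterogeneity, Li et al. (2025, Table 3) find that the trajectory loss alone does not help, whereas ADMM alone does. This fits the different roles identified here. Our results do not explain the additional gain they observe from combining the two.

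## 5. Conclusion

On diagonal linear networks with conflicting clients and a full-rank pooled design, federated averaging of local gradient flows minimizes the group-$\ell_1$ norm of client disagreement. Its global sharpness grows like $\sqrt t$ as it does so. The trajectory loss slows this growth but does not stop it, whereas dual variables with short rounds do. Finding the corresponding law under client sampling is a natural next step.

# Appendix

## A. Table of Notations

*Table 2.* Notation for Appendix C. Squares, exponentials and logarithms of vectors are coordinatewise.

| Symbol | Meaning |
|---|---|
| $\kappa$, $B_m$ | $1/(1+\gamma)$ and $\sqrt{1+\gamma}\,A_m$ |
| $x^t$, $x_m^t$, $q^t$ | $x(w^t)$, $x(w_m^t)$ and $x(e^t)$, with $e^{-1}:=w^0$ |
| $v=(v_+,v_-)$ | $\big((a+b)/2,\,(a-b)/2\big)$ |
| $v^t$, $\hat v^t$ | the $v$-coordinates of $w^t$ and $e^t$ |
| $c$, $p$, $S$ | $a^2-b^2$, $\ a^2+b^2$, and $\sum_jc_j$ |
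| $\Delta c_j^t$, $\Delta S^t$ | increments from round $t$ to round $t+1$ |
| $\ell_j^t$ | $\log(c_j^{t+1}/c_j^t)$ |

## B. Related Work

The closest earlier analysis is by Saunshi et al. (2020). They study Reptile on a two-layer linear network with the two population tasks $\pm w_*$. They show that interpolating between points on a hyperbola makes one singular value grow, and this mechanism is theirs. Collins et al. (2022) prove that `FedAvg` learns a shared subspace in a multi-task linear model. Theorem 3.3 allows general finite datasets and a teacher, and it identifies both the selected predictor and the leading constant of the sharpness. To our knowledge, neither was known.

Lim et al. (2025) derive a modified loss for short local training and argue that its leading correction favors sharp minima. Gu et al. (2023) prove a flattening effect for identically distributed clients with gradient noise. Khandelwal et al. (2026) observe progressive sharpening in federated experiments. Theorem 3.5 uses the approach of studying slow motion along minimizers (Blanc et al., 2020; Li et al., 2022). Theorem 3.6 is a perturbation argument for a dual correction that originates in `FedDyn` (Acar et al., 2021). Dinh et al. (2017) showed that sharp parametrizations can generalize.

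The conservation law and the entropic potential of diagonal networks are standard (Woodworth et al., 2020). The growth of $c$ resembles reweighting schemes for multi-task learning (Argyriou et al., 2008) and Physarum dynamics (Straszak & Vishnoi, 2016). Our use of $\sum_j\pi_j\log c_j$ follows the analysis of the latter (Bonifaci, 2017). Those schemes solve a weighted least-squares problem at each step. Here the local solves are incomplete, the geometry is nonlinear, and the teacher moves.

## C. Proof of Theorem 3.3

Fix any solution $X^*$ of (4), with mean $x^*$ and $\sigma^*=\operatorname{sd}(X^*)$. We choose a particular solution only in Section C.5.

Constants $C$ may depend on the data, $w^0$, $\tau$, $\gamma$, $\alpha$ and $X^*$, but not on $t$ or $T$. The notation $\tilde O$ also hides powers of $\log T$. Bounds are uniform over $t\le T$, with $T$ large.

### C.1. Preliminary

Swapping $a_j$ and $b_j$, or negating both, is an isometry that preserves $x$. We may therefore assume $a_j^0>|b_j^0|$, that is, $v^0>0$. Note that

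$$x=v_+^2-v_-^2,\qquad c=4v_+\odot v_-,\qquad p=2(v_+^2+v_-^2).$$

In round $t$, define the local target and residual

$$\tilde x_m=\kappa x_m^*+(1-\kappa)q^t,\qquad r_m(s)=B_m\big(x_m(s)-\tilde x_m\big).$$

Up to a constant, the local objective is $\frac12\|r_m\|^2$. Its gradient in $x$ is $g=B_m^\top r_m$, and the local flow is $\dot v_\pm=\mp g\odot v_\pm$. Hence

$$v_{m,\pm}(s)=v_\pm^t\odot e^{\pm\nu_m(s)},\qquad \nu_m(s)=-B_m^\top R_m(s),\qquad R_m(s)=\int_0^sr_m .$$

All $v$-coordinates therefore stay positive, and $c$ is constant during a local run. Within a round, $x_j$ is the same increasing function of $\nu_j$ for every client, with

$$\frac{dx_j}{d\nu_j}=p_j,\qquad c_j\le p_j\le c_j+2|x_j|. \tag{8}$$

Write $\nu_m^t=\nu_m(\tau)$, and define the dissipation $\mathcal D_m^t=\int_0^\tau\|r_m\|^2$ and $\mathcal D^t=\mathbb E\,\mathcal D_m^t$. Since $\|r_m(s)\|$ is nonincreasing,

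$$\|r_m(s)\|^2\le\mathcal D_m^t/s. \tag{9}$$

**Lemma C.1** (Stewart, 1989). *For each matrix $B$ there is $\chi<\infty$ such that $\|z\|\le\chi\|Bz\|$ whenever $z\in\operatorname{range}(PB^\top)$ for some positive diagonal matrix $P$.*

For $B$ of full row rank, this is the uniform bound on $PB^\top(BPB^\top)^{-1}$. The general case follows by deleting dependent rows. By (8) and the mean value theorem in each coordinate, the lemma applies to $x_m(s)-x_m(s')$. Thus

$$\|x_m(s)-x_m(s')\|\le C\|r_m(s)-r_m(s')\|. \tag{10}$$

**Lemma C.2.** *For each coordinate and round, with indices omitted,*

$$\Delta c=\operatorname{Var}b_m-\operatorname{Var}a_m=c\,\big(\mathbb E_{m,m'}\cosh(\nu_m-\nu_{m'})-1\big)\ge c\operatorname{Var}\nu,$$

*and $\operatorname{sd}\nu\le\sqrt\ell+C\ell$.*

*Proof.* The first identity follows from $a_m^2-b_m^2=c$. The second follows from $c^{t+1}=c^t\,\mathbb Ee^{\nu}\,\mathbb Ee^{-\nu}$. The inequality uses $\cosh y\ge1+y^2/2$.

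If $\ell\le1$, then $\operatorname{Var}\nu\le e^\ell-1\le\ell+\ell^2$. If $\ell>1$, then $\max\nu-\min\nu\le\ell+2\log M\le C\ell$. ∎

For $z\ge0$ and $v>0$ in $\mathbb R^{2d}$, let

$$D(z,v)=\tfrac12\sum_i\big(v_i^2-z_i+z_i\log(z_i/v_i^2)\big).$$

**Lemma C.3.** *We have $D(z,v)\ge\frac12\|v-\sqrt z\|^2$. There is also $\delta=\delta(\alpha)>0$ such that, for all $v,\hat v>0$,*

$$D\big((\alpha\hat v+(1-\alpha)v)^2,v\big)\le(1-\delta)D(\hat v^2,v).$$

*Proof.* The $i$-th term of $D$ is $\frac12v_i^2k(\sqrt{z_i}/v_i)$, where $k(y)=1-y^2+2y^2\log y$. The first claim follows from

$$k(y)-(y-1)^2=2y(y\log y-y+1)\ge0.$$

Since $k'(y)=4y\log y$, the ratio $k(1+\alpha(y-1))/k(y)$ is continuous and below one on $[0,\infty)\setminus\{1\}$. It tends to $\alpha^2$ at $1$ and at infinity. Its supremum is therefore below one. ∎

### C.2. An Energy Inequality

Choose $z^*\ge0$ with $z_+^*-z_-^*=x^*$. Define

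$$\mathcal E^t=(1-\kappa)D\big((\hat v^{t-1})^2,v^t\big),\qquad V^t=\kappa D(z^*,v^t)+\mathcal E^t,$$

$$\mathcal J^t=\sum_j\sum_\pm(\hat v_{j,\pm}^t)^2\log\mathbb E\,e^{\pm(\nu_{m,j}^t-\mathbb E\nu_j^t)}\ \ge0.$$

**Lemma C.4.** *In every round,*

$$V^{t+1}-V^t+\delta\mathcal E^t+\mathcal D^t+\tfrac14\Delta S^t+(1-\kappa)\mathcal J^t\ \le\ \kappa\sum_j\sigma_j^*\operatorname{sd}\nu_j^t. \tag{11}$$

*Proof.* Let $\Phi(v)=\kappa D(z^*,v)+(1-\kappa)D((\hat v^t)^2,v)$. Then $\Phi(v^{t+1})=V^{t+1}$, and Lemma C.3 gives $\Phi(v^t)\le V^t-\delta\mathcal E^t$.

Along a local run, $\frac d{ds}D(z,v)=-\langle g,x-(z_+-z_-)\rangle$. Therefore

$$\Phi(v_m(s))=\Phi(v^t)-\int_0^s\|r_m\|^2+\kappa\langle x_m^*-x^*,\nu_m(s)\rangle. \tag{12}$$

At $s=\tau$, the client average of the last term is $\kappa$ times a sum of covariances. By Cauchy–Schwarz it is at most the right side of (11).

Up to a constant, $\Phi(v)=\frac12\|v\|^2-\langle\kappa z^*+(1-\kappa)(\hat v^t)^2,\log v\rangle$. Hence

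$$\mathbb E\,\Phi(v_m(\tau))-\Phi(v^{t+1})\overset{(a)}{\ge}\tfrac14\sum_j(\operatorname{Var}a_{m,j}+\operatorname{Var}b_{m,j})+(1-\kappa)\mathcal J^t\overset{(b)}{\ge}\tfrac14\Delta S^t+(1-\kappa)\mathcal J^t,$$

where (a) drops the nonnegative Jensen gap weighted by $z^*$, and (b) uses Lemma C.2. Combining these relations proves (11). ∎

### C.3. A Priori Bounds

Let $\mu_t=\|x^t\|+\max_m\|x_m^t\|$.

**Lemma C.5.** *The following bounds hold:*

$$S^T+\sum_{t\le T}(\mathcal D^t+\mathcal E^t)=\tilde O(\sqrt T),\quad\ \sum_{t\le T}\sum_j(\ell_j^t+\operatorname{Var}\nu_j^t)=\tilde O(1),\quad\ \sum_{t\le T}\mu_t^2=\tilde O(T), \tag{13}$$

$$\mathcal D^t+\mathcal E^t+\Delta S^t=\tilde O(T^{1/4}),\qquad\mu_t=\tilde O(T^{3/8}). \tag{14}$$

*Proof.* **Size of the weights.** Lemma C.3 gives $S^t\le\|w^t\|^2\le C(1+V^t)$. Telescoping yields $\sum_{t<T}\sum_j\ell_j^t\le C\log(2+V^T)$. Summing (11), and using Lemma C.2 and Cauchy–Schwarz, we obtain

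$$V^T+\sum_{t<T}(\delta\mathcal E^t+\mathcal D^t)\le C\sqrt{T\log(2+V^T)}+C\log(2+V^T).$$

This implies $V^T=O(T)$, and then $V^T=\tilde O(\sqrt T)$. The first two bounds in (13) follow. In particular, the right side of (11) is $\tilde O(1)$ in each round.

**Size of the predictors.** Since $\|\nu_m(s)\|^2\le C\int_0^s\|r_m\|^2$, identity (12) gives $\Phi(v_m(s))\le V^t+C$. Thus the squared weights are $\tilde O(\sqrt T)$ throughout each local run.

The residual satisfies $\dot r_m=-B_m\operatorname{diag}(p)B_m^\top r_m$. The matrix here has norm at most some $\Lambda=\tilde O(\sqrt T)$, and we may take $\Lambda\ge1/\tau$. Then $\|r_m(s)\|\ge e^{-\Lambda s}\|r_m(0)\|$, so

$$\|r_m(0)\|^2\le C\Lambda\mathcal D_m^t.$$

Next, $\hat v^t-v^t=\alpha(\hat v^{t-1}-v^t)$. For $i\in\{t-1,t\}$, Lemma C.3 therefore gives

$$(1-\kappa)\|\hat v^i-v^t\|^2\le2\mathcal E^t,\qquad(1-\kappa)\|q^i-x^t\|^2\le C\mathcal E^t\max_{t'\le t}\|w^{t'}\|^2. \tag{15}$$

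Now $r_m(0)=B_m\big(\kappa x^t+(1-\kappa)(x^t-q^t)-\kappa x_m^*\big)$. Using $H\succ0$ and (15) to bound $x^t$, and then (10) to bound $x_m^t$, we find

$$\mu_t^2\le C+\tilde O(\sqrt T)\,(\mathcal D^t+\mathcal E^t). \tag{16}$$

This proves the last bound in (13).

**Single rounds.** Let $W^t=V^t-\frac\kappa4S^t$. Every coordinate of $v^t$ lies between $1/(CT)$ and $CT$, because $4v_+^t\odot v_-^t\ge c^0$. Hence $D(z^*,v^t)=\frac14\sum_jp_j^t+\tilde O(1)$, and (8) gives

$$-\tilde O(1)\le W^t\le C\mu_t+\mathcal E^t+\tilde O(1).$$

Also, by (11),

$$W^{t+1}-W^t+\delta\mathcal E^t+\mathcal D^t+\tfrac14\Delta S^t\le\tilde O(1). \tag{17}$$

If $W^{t+1}>W^t$, then $\mathcal D^t+\mathcal E^t=\tilde O(1)$. In that case (16) gives $W^t\le\tilde O(T^{1/4})$, and so $W^{t+1}\le\tilde O(T^{1/4})$. In every other round $W$ does not increase. Thus $|W^t|=\tilde O(T^{1/4})$ throughout, and (17) and (16) give (14). ∎

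### C.4. Matching Upper and Lower Bounds

The next lemma relates movement to dissipation with the correct leading constant, even when local training is incomplete.

**Lemma C.6.** *For all sufficiently large $h$, every local run satisfies*

$$\sum_{j:\,c_j^t\ge h}c_j^t(\nu_{m,j}^t)^2\le2(1+Ch^{-1/3})\,\mathcal D_m^t.$$

*Proof.* Omit $m$ and $t$, and let $s_0=h^{-1/3}\le\tau/2$. We have

$$\int_{s_0}^\tau\langle r,R\rangle=\tfrac12\|R(\tau)\|^2-\tfrac12\|R(s_0)\|^2\ge-\tfrac12s_0\mathcal D.$$

Some $s\in[s_0,\tau]$ therefore has $\langle r(s),R(s)\rangle\ge-s_0\mathcal D/\tau$.

Define $\varphi(\nu)=\sum_j\int_0^{\nu_j}(x_j(y)-\tilde x_j)\,dy$, where $x_j(\cdot)$ is the function in (8). Then $\nabla^2\varphi\succeq\operatorname{diag}(c)$, and

$$\varphi(\nu(s))=-\int_0^s\|r\|^2,\qquad\langle\nabla\varphi(\nu(s)),\nu(s)\rangle=-\langle r(s),R(s)\rangle.$$

Expanding $\varphi(0)=0$ around $\nu(s)$ gives

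$$\tfrac12\sum_jc_j\nu_j(s)^2\le\int_0^s\|r\|^2-\langle r(s),R(s)\rangle\le(1+s_0/\tau)\mathcal D.$$

For the rest of the run,

$$\sum_{j:\,c_j\ge h}c_j\big(\nu_j(\tau)-\nu_j(s)\big)^2\overset{(a)}{\le}\frac{\|x(\tau)-x(s)\|^2}{h}\overset{(b)}{\le}\frac{C\mathcal D}{hs_0}=Ch^{-2/3}\mathcal D,$$

where (a) is from (8), and (b) is from (10) and (9). The triangle inequality finishes the proof. ∎

**Lemma C.7** (Upper bound).

$$S^T+\delta\sum_{t<T}\mathcal E^t\le\kappa\sum_{t<T}\sum_j\sigma_j^*\sqrt{\ell_j^t}+\tilde O(T^{7/16}). \tag{18}$$

*Proof.* Set $h=T^{3/8}$, and call a pair $(j,t)$ *large* if $c_j^t\ge h$. By monotonicity and (14), the other pairs contribute at most $d(h+\max_t\Delta S^t)=\tilde O(T^{3/8})$ to $S^T-S^0$.

For a large pair, Lemma C.6 and (14) give $|\nu_{m,j}^t|=\tilde O(T^{-1/16})$. Write $\simeq$ for equality up to a factor $1+\tilde O(T^{-1/16})$. Taylor expansion gives

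$$\Delta c_j^t\simeq c_j^t\operatorname{Var}\nu_j^t,\qquad\log\mathbb E\,e^{\pm(\nu_{m,j}^t-\mathbb E\nu_j^t)}\simeq\tfrac12\operatorname{Var}\nu_j^t.$$

Averaging Lemma C.6 over clients and summing over rounds now yields

$$\sum_{t<T}\mathcal D^t\ge\tfrac12S^T-\tilde O(T^{7/16}).$$

If $\kappa<1$, then (14) and (15) give $\|\hat v^t-v^t\|=\tilde O(T^{1/8})$. For a large pair, $(v_{j,+}^t)^2+(v_{j,-}^t)^2\ge c_j^t/2\ge h/2$. Therefore

$$(\hat v_{j,+}^t)^2+(\hat v_{j,-}^t)^2\ge\big(1-\tilde O(T^{-1/16})\big)c_j^t/2.$$

It follows that

$$(1-\kappa)\sum_{t<T}\mathcal J^t\ge\tfrac{1-\kappa}4S^T-\tilde O(T^{7/16}),$$

and this is trivial when $\kappa=1$. Finally, the lower bound on $W^T$ gives $V^T\ge\frac\kappa4S^T-\tilde O(1)$.

Insert these estimates into the sum of (11). The coefficients of $S^T$ add up to

$$\tfrac\kappa4+\tfrac12+\tfrac14+\tfrac{1-\kappa}4=1.$$

On the right side, replacing $\operatorname{sd}\nu_j^t$ by $\sqrt{\ell_j^t}$ costs $\tilde O(1)$ in total, by Lemma C.2 and (13). ∎

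Define $\hat x_m^t=(1+\gamma)x_m^t-\gamma q^t$ and $\hat X^t=(\hat x_m^t)_m$. Let $Y^t$ be the feasible tuple obtained by projecting each $\hat x_m^t$ onto $\Gamma_m$.

**Lemma C.8** (Lower bound). *There are $\varepsilon_t\ge0$ with $\sum_{t<T}\varepsilon_t=\tilde O(T^{3/4})$ such that*

$$\|\hat X^t-Y^t\|\le\varepsilon_t,\qquad\kappa\operatorname{sd}_j(Y^t)\le c_j^t\operatorname{sd}\nu_j^t+\varepsilon_t. \tag{19}$$

*Consequently,*

$$\frac\kappa T\sum_{t<T}\operatorname{sd}_j(Y^t)\le\frac{c_j^T}{\sqrt{2T}}+\tilde O(T^{-1/4}),\qquad S^T\ge\kappa\Omega\sqrt{2T}-\tilde O(T^{1/4}). \tag{20}$$

*Proof.* Since $\kappa B_m(\hat x_m^t-x_m^*)=r_m(\tau)$, inequality (9) gives $\|\hat X^t-Y^t\|\le C\sqrt{\mathcal D^t}$. By (8),

$$\kappa\operatorname{sd}_j(\hat X^t)=\operatorname{sd}x_{m,j}^t\le(c_j^t+2\mu_t)\operatorname{sd}\nu_j^t.$$

Thus (19) holds with $\varepsilon_t=C\sqrt{\mathcal D^t}+2\mu_t\sum_j\operatorname{sd}\nu_j^t$. Cauchy–Schwarz and (13) bound its sum.

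Lemma C.2 gives

$$(c_j^t\operatorname{sd}\nu_j^t)^2\le c_j^t\Delta c_j^t\le\tfrac12\big((c_j^{t+1})^2-(c_j^t)^2\big).$$

Hence $\sum_{t<T}c_j^t\operatorname{sd}\nu_j^t\le\sqrt{T/2}\,c_j^T$, which proves the first part of (20). For the second part, sum over $j$ and use the feasibility of $Y^t$. ∎

### C.5. Completing the Proof

**Step 1: total growth.** Set $\pi=\sigma^*/\Omega$ and $\omega_t=\sqrt{2(t+1)}-\sqrt{2t}$. Define

$$Z_T=\sum_{t<T}\sum_j\pi_j\Big(\sqrt{\ell_j^t}-\omega_t\Big),\qquad Q_T=\sum_{t<T}\sum_j\pi_j\Big(\sqrt{\ell_j^t}-\omega_t\Big)^2.$$

By (18) and (20),

$$S^T+\delta\sum_{t<T}\mathcal E^t\le\kappa\Omega\big(\sqrt{2T}+Z_T\big)+CT^{0.45},\qquad Z_T\ge-CT^{0.45}. \tag{21}$$

Expand the square in $Q_T$ and sum by parts. Since $\sum_{t<T}\omega_t^2-\log\sqrt{2T}$ converges, we obtain

$$Q_T+2\omega_{T-1}Z_T+2\sum_{t=1}^{T-1}(\omega_{t-1}-\omega_t)Z_t=\sum_j\pi_j\log\frac{c_j^T}{\sqrt{2T}}+\text{const}+o(1). \tag{22}$$

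By $c_j^T\le S^T$ and (21), the right side is at most $C+\max(Z_T,0)/\sqrt{2T}$. The second term on the left absorbs the nonconstant part, because $\omega_{T-1}\ge1/\sqrt{2T}$.

Moreover, $\omega_{t-1}-\omega_t\asymp t^{-3/2}$, so by (21) the negative parts of the $Z_t$ contribute only a bounded amount to (22). We conclude that

$$Q_\infty<\infty,\qquad\sum_{t\ge1}|Z_t|\,t^{-3/2}<\infty.$$

The sequence $Z_t+\sqrt{2t}$ is nondecreasing. If $Z_T\ge\eta\sqrt T$ for some $\eta>0$, then $Z_t\ge\frac\eta2\sqrt T$ throughout $[T,(1+\eta/2)T]$. This interval contributes at least a fixed positive amount to the convergent series, so only finitely many such $T$ exist. Thus $Z_T=o(\sqrt T)$.

Equations (20)–(22) now show that

$$\frac{S^T}{\sqrt{2T}}\to\kappa\Omega,\qquad\sum_{t<T}\mathcal E^t=o(\sqrt T),\qquad\sum_j\pi_j\log\frac{c_j^T}{S^T}\ \text{ converges}. \tag{23}$$

These conclusions, and $Q_\infty<\infty$, hold for every solution $X^*$.

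**Step 2: individual coordinates.** Take a subsequence along which $c^T/(\kappa\sqrt{2T})\to\sigma$. Then $\sum_j\sigma_j=\Omega$. By (20) and convexity, the feasible tuples $\frac1T\sum_{t<T}Y^t$ have $\operatorname{sd}_j\le\sigma_j+o(1)$ along this subsequence. They therefore have a limit point. It is feasible with $\operatorname{sd}\le\sigma$, so it is optimal with $\operatorname{sd}=\sigma$.

Choose this limit point as $X^*$. By (23), the KL divergence $\mathrm{KL}(\pi\,\|\,c^T/S^T)$ converges. It tends to zero along the subsequence, so its limit is zero. Hence

$$c^T/\sqrt{2T}\to\kappa\sigma^*.$$

Since $p^T-c^T=\tilde O(T^{3/8})$ by (8) and (14), this proves (5).

**Step 3: sharpness.** Let $J=[\operatorname{diag}b\ \ \operatorname{diag}a]$. The Hessian of $\mathcal L$ is $J^\top HJ$ plus a matrix of norm $O(1+\|x\|)$, which is $o(\sqrt t)$ at $w^t$ by (14). Also,

$$\lambda_{\max}(J^\top HJ)=\lambda_{\max}\big(H^{1/2}\operatorname{diag}(p)H^{1/2}\big).$$

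Thus (5) implies (6). The limit is positive because $H\succ0$ and $\sigma^*\ne0$.

**Step 4: local predictors.** Let $\Xi(Y)=\sum_j\max(\operatorname{sd}_j(Y)-\sigma_j^*,0)$. We first show that $\sum_{t<T}\Xi(Y^t)=o(T)$.

For coordinates with $\sigma_j^*=0$, this follows from (20) and Step 2. For the others, use (19) and

$$c_j^t\operatorname{sd}\nu_j^t\le c_j^t\omega_t+c_j^t\Big|\sqrt{\ell_j^t}-\omega_t\Big|+Cc_j^t\ell_j^t.$$

The first term tends to $\kappa\sigma_j^*$. Since $Q_\infty<\infty$, we have $\sum_{t<T}|\sqrt{\ell_j^t}-\omega_t|=o(\sqrt T)$, so the second term sums to $o(T)$. The third sums to $\tilde O(\sqrt T)$.

Next, $X^*$ is the only feasible zero of $\Xi$. If $Y$ is such a zero, then $Y$ and $(Y+X^*)/2$ are both optimal with $\operatorname{sd}=\sigma^*$. Strict convexity of Euclidean balls forces the centered parts of $Y$ and $X^*$ to agree. Their difference is then a constant tuple in $\bigcap_m\ker A_m=\{0\}$.

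Since $\Xi$ is convex with a unique zero, for each $\eta>0$ there is $C_\eta$ such that $\|Y-X^*\|\le\eta+C_\eta\Xi(Y)$ for all feasible $Y$. Together with (19), this gives

$$\sum_{t<T}\|\hat X^t-X^*\|=o(T).$$

**Step 5: the global predictor.** We have the identity

$$\kappa\big(x^{t+1}-\mathbb E\hat x_m^t\big)=\big(x^{t+1}-\mathbb Ex_m^t\big)-(1-\kappa)\big(x^{t+1}-q^t\big).$$

The $j$-th coordinate of the first term is $-\operatorname{Cov}(a_{m,j},b_{m,j})$. Along the hyperbola, $da/d\nu=b$ and $db/d\nu=a$. The largest values of $a$ and $|b|$ occur at the same client, so this covariance has size at most $\mu_t\operatorname{Var}\nu_j^t$. By (13) and (14), these sizes sum to $o(T)$.

For the second term, (5) gives $\max_{t\le T}\|w^t\|^2=O(\sqrt T)$. By (15), Cauchy–Schwarz and (23), its norms sum to at most

$$C\Big(T\sqrt T\sum_{t\le T}\mathcal E^t\Big)^{1/2}=o(T).$$

Together with Step 4, this proves (7). ∎

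## D. Proofs of Theorems 3.5 and 3.6

### D.1. Proof of Theorem 3.5

Work in a compact tubular neighborhood of the given curve. Describe $(w,e)$ by the nearest point $z\in\mathcal M$ to $w$ and by $\xi=(f(w)-y,\,e-w)$. One round is a smooth map of $(z,\xi,\epsilon)$ that fixes $(z,0)$ when $\epsilon=0$. Let $J$ be the Jacobian of $f$ at $z$, let $G=JJ^\top$, and let $P$ project onto $\ker J$.

**Linear terms.** The linearized local flow moves only in $\operatorname{range}J^\top$, so $z$ does not change to first order. Terms linear in $\epsilon$ cancel on averaging, since $\mathbb E\zeta_m=0$. Thus

$$\xi^+=\mathcal A(z)\xi+O(\epsilon^2+\|\xi\|^2),\qquad z^+=z+\epsilon^2\mathcal B(z)+O(\epsilon^3+\epsilon\|\xi\|+\|\xi\|^2).$$

In an eigendirection of $G$ with eigenvalue $\lambda$, let $o$ and $o_e$ be the output errors of $w$ and $e$. With $\vartheta=1-e^{-(1+\gamma)\tau\lambda}$ and $\kappa=1/(1+\gamma)$, the linearized round is

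$$o^+=(1-\vartheta)o+\vartheta(1-\kappa)o_e,\qquad o_e^+=\alpha o_e+(1-\alpha)o^+.$$

This is a strict contraction in the maximum norm. The tangential part of $e-w$ is multiplied by $\alpha$. Hence $\mathcal A(z)$ has spectral radius below one.

The norms $\|\xi\|_z^2=\sum_{k\ge0}\|\mathcal A(z)^k\xi\|^2$ vary continuously in $z$, and $\mathcal A(z)$ contracts them uniformly. Induction from $\xi^0=0$ gives $\xi^t=O(\epsilon^2)$ while $z^t$ stays in the neighborhood. So $z^t$ is an Euler scheme for $\dot z=\mathcal B(z)$, with step $\epsilon^2$ and local error $O(\epsilon^3)$. Grönwall's inequality gives global error $O(\epsilon)$, which also rules out leaving the neighborhood.

**The drift.** Take $\xi=0$, and put $g_s(\lambda)=\frac{1-e^{-(1+\gamma)\lambda s}}{(1+\gamma)\lambda}$. The local flow is $\dot w=-\sum_ir_i\nabla f_i(w)$, with $r=(1+\gamma)(f(w)-y)-\epsilon\zeta_m$. To first order,

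$$w(s)=z+\epsilon J^\top g_s(G)\zeta_m+O(\epsilon^2),\qquad r(s)=-\epsilon\,\partial_sg_s(G)\zeta_m+O(\epsilon^2).$$

Since $P\nabla f_i(z)=0$ and $\mathbb E\zeta_m\zeta_m^\top=I$,

$$\mathbb E\,P\dot w=\epsilon^2P\sum_{i,l}\big(g_s\,\partial_sg_s\big)(G)_{il}\,\nabla^2f_i\nabla f_l+O(\epsilon^3).$$

Integrating over $[0,\tau]$ and using $g_\tau^2=\Psi'$ gives

$$\mathcal B=\tfrac12P\sum_{i,l}\Psi'(G)_{il}\nabla^2f_i\nabla f_l=\tfrac14P\nabla\operatorname{tr}\Psi(G).$$

On $\mathcal M$, the Hessian $\nabla^2\mathcal L=J^\top J$ has the same nonzero eigenvalues as $G$. Since $\Psi(0)=0$, the claim follows. ∎

### D.2. Proof of Theorem 3.6

Work in a closed ball that contains the unit neighborhood of the gradient flow trajectory. Constants do not depend on $\beta$. Let $g_m$ be the time average of $\nabla_w\mathscr L_m$ over a local run. Then $w_m-w=\tau(u_m-g_m)$, and (3) becomes

$$u_m^+=(1-\theta)u_m+\theta g_m,\qquad w^+=w-\beta\,\mathbb E\big(2u_m^+-u_m\big).$$

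Put $\varepsilon_m=u_m-\nabla\mathcal L_m(w)$. The initial local velocity is $\varepsilon_m+O(\|e-w\|)$. For bounded $\varepsilon_m$ and small $\tau$, it follows that

$$g_m=\nabla\mathcal L_m(w)+O\big(\|e-w\|+\tau\|\varepsilon_m\|\big).$$

Consequently,

$$\|\varepsilon_m^+\|\le(1-\theta+C\tau)\|\varepsilon_m\|+C\|e-w\|+C\|w^+-w\|,\qquad\|e^+-w^+\|\le\alpha\|e-w\|+\|w^+-w\|.$$

Let $\xi=\max_m\|\varepsilon_m\|+C_1\|e-w\|$ for a large constant $C_1$. There is $\lambda<1$ such that, for all small $\beta$,

$$w^+=w-\beta\nabla\mathcal L(w)+O(\beta\xi),\qquad\xi^+\le\lambda\xi+C\beta\|\nabla\mathcal L(w)\|. \tag{24}$$

Thus $\xi^t\le\lambda^t\xi^0+C\beta$, which keeps $\varepsilon_m$ bounded. By Grönwall's inequality, $w^t$ is within $O(\beta)$ of gradient flow at time $\beta t$ on any fixed time interval. Given $\eta>0$, for all small $\beta$ there is therefore a round $t_0$ with $\|w^{t_0}-w^\infty\|\le\eta$ and $\xi^{t_0}\le\eta$.

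Near $w^\infty$, define $U=\mathcal L(w)-\mathcal L(w^\infty)+\xi^2$. From (24),

$$\mathcal L(w^+)\le\mathcal L(w)-\tfrac\beta2\|\nabla\mathcal L(w)\|^2+C\beta\xi^2,\qquad(\xi^+)^2\le\lambda\xi^2+C\beta^2\|\nabla\mathcal L(w)\|^2.$$

The PL inequality then gives $U^+\le(1-\mu_0\beta/4)U$ for small $\beta$.

Near a local minimizer, $\|\nabla\mathcal L\|^2\le C(\mathcal L-\mathcal L(w^\infty))$, so each step has length at most $C\beta\sqrt U$. The total length after round $t_0$ is at most $C\sqrt{U^{t_0}}\le C\eta$. For small $\eta$, the iterates therefore remain in the PL neighborhood. They converge to a point within $C\eta$ of $w^\infty$, and $U\to0$. Since $\eta$ is arbitrary, the theorem follows. ∎
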